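# Feasible Sets of Set-Valued Vector Quasiequilibrium Problems with Open Lower Sections

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach and Tuan corrected the existence theorems of Hou, Yu and Chen for constraint maps with convex values and open lower sections by assuming that the feasible set is closed. We ask which feasible sets this assumption allows. The domains are compact and convex, and the acyclic map $B$ of the problem has connected fixed-point slices, as happens when $B(z,x)$ does not depend on $z$. We prove that a closed feasible set is determined by its projection $S$ to the decision set $K$, that $S$ is locally star-shaped, and that both $S$ and the complement of each component of $K\setminus S$ have Euler characteristic one. For metrizable $K$ these conditions are also sufficient, so they characterize the closed fixed point sets of Fan–Browder maps. We also prove, without closedness and under the usual assumptions on the objective, that a solution exists in every compact, relatively open part of the feasible set whose projection has nonzero Euler characteristic. The condition on the slices cannot be omitted from the structure theorem.

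**Keywords** Vector quasiequilibrium problems · Open lower sections · Fixed point sets · Locally star-shaped sets · Euler characteristic

## 1 Introduction

Let $E$ and $K$ be nonempty compact convex subsets of locally convex Hausdorff spaces, let $Y$ be a topological vector space, and let $\alpha$ be a relation on $2^Y$. Given maps $A:E\times K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K\times K\to2^Y$, Sach and Tuan (Ref. [1]) study the following problem.

**Problem $(\mathrm P_\alpha)$:** Find a point $(z_0,x_0)$ of the feasible set
$$M=\{(z,x)\in E\times K:\ z\in B(z,x),\ x\in A(z,x)\}$$
such that $\alpha(F(z_0,x_0,\eta),C(z_0,x_0,\eta))$ holds for every $\eta\in A(z_0,x_0)$.

In their Theorem 4.1, $B$ is acyclic, $A$ has nonempty convex values and open lower sections, and $M$ is closed. They show that the theorems of Ref. [2], where $A$ and $B$ depend only on $x$, are false because the last assumption is missing. Closedness of the fixed point set of the constraint map is also assumed in Ref. [3] and, for lower semicontinuous maps, in Refs. [4, 5].

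This leads to a question which, to our knowledge, has not been considered: *which sets can be feasible sets under these assumptions?*

For continuous constraint maps there is no restriction. If $S$ is a nonempty closed subset of a compact convex set in a normed space and $p\in S$, then $S$ is the fixed point set of
$$x\mapsto x+\min\{1,\operatorname{dist}(x,S)\}(p-x).$$
This is the observation of Robbins (Ref. [6]).

For maps with open lower sections the answer is very different. Suppose that the sets $\{z:z\in B(z,x)\}$ are connected, which is always so in the setting of Ref. [2]. If $M$ is closed, then its projection $S$ to $K$ is locally star-shaped, $\chi(S)=1$, and
$$\chi(K\setminus W)=1\quad\text{for every component }W\text{ of }K\setminus S, \tag{1}$$
where $\chi$ is the Euler characteristic (Theorem 3.1). If $K$ is metrizable, every nonempty closed locally star-shaped set satisfying (1) occurs (Theorem 4.1).

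Thus $S$ cannot be a pair of points or an annulus, and in $\mathbb R^n$ it cannot be a nonconvex body with $C^2$ boundary. It can be a polyhedral projective plane. In the plane it can be the boundary of a triangle together with a point inside, but not together with a point outside.

The same analysis gives an existence result (Theorem 3.2). Under the connectedness condition, it replaces the closedness of $M$ in Ref. [1] by a weaker local assumption, and it shows which components of $M$ must contain solutions.

Earlier results on fixed point sets of set-valued maps give conditions for these sets to be absolute retracts or acyclic; see Refs. [7, 8]. The sets found here need not be connected. The realization of a prescribed fixed point set within a homotopy class of single-valued maps is studied in Ref. [9], and we use the classical method of that theory, the removal of fixed points of index zero. Equilibria on nonconvex sets with nonzero Euler characteristic are obtained in Ref. [10]. There the regularity of the set is a hypothesis, whereas here it follows from the assumptions on $A$.

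## 2 Preliminaries

A map $\Phi$ has *open lower sections* if every set $\Phi^{-1}(y)=\{x:y\in\Phi(x)\}$ is open. This property passes to $\operatorname{co}\Phi$ and to finite intersections. A *Fan–Browder map* is a map $K\to2^K$ with nonempty convex values and open lower sections. A *polytope* is the convex hull of a nonempty finite set.

A map from a compact Hausdorff space to $2^K$ with nonempty convex values and open lower sections has a continuous selection with values in a polytope of $K$. It is obtained from a finite partition of unity (Ref. [11]).

We use Čech cohomology $\check H^*$ with rational coefficients, and $\chi$ refers to it. A map is *acyclic* if it is upper semicontinuous and its values are nonempty compact sets with the cohomology of a point.

Throughout, $A:E\times K\to2^K$ has nonempty convex values and open lower sections, and $B:E\times K\to2^E$ is acyclic. For $x\in K$ and $S\subset K$, put
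$$\Gamma=\{(z,x):z\in B(z,x)\},\qquad \Gamma(x)=\{z:(z,x)\in\Gamma\},\qquad \Gamma_S=\Gamma\cap(E\times S).$$
The set $\Gamma$ is compact. Each $\Gamma(x)$ is nonempty, because an acyclic self-map of $E$ has a fixed point (Ref. [12]).

Let $Q$ be a polytope and let $D$ be open in $Q$. If $h:D\to Q$ is continuous and has a compact set of fixed points, then $i(h,D)$ denotes its fixed point index. We use the standard properties of the index on Euclidean neighborhood retracts, or ENRs (Ref. [13], Chap. VII). In particular, $i(h,Q)=1$. The closure $\overline D$ and the boundary $\partial D$ are taken in $Q$.

We also need Hopf's extension theorem in the following form (see Ref. [14], Chap. 5).

**Theorem 2.1** *Let $G\subset\mathbb R^n$, $n\ge1$, be open and connected. Let $v:G\to\mathbb R^n$ be continuous, with compact zero set and $\deg(v,G,0)=0$. Then there is a continuous $w:G\to\mathbb R^n$ with compact support such that $v+w$ has no zero.*

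A set $S\subset K$ is *locally star-shaped* if every $p\in S$ has a neighborhood $U$ in $K$ such that
$$[p,x]\subset S,\qquad\forall x\in S\cap U. \tag{2}$$
Finite unions of closed convex sets, and hence compact polyhedra, have this property.

**Lemma 2.1** *Let $S\subset K$ be nonempty, closed and locally star-shaped. There is a finite set $P\subset S$ such that, for every polytope $Q$ with $P\subset Q\subset K$, the set $S\cap Q$ is an ENR and the restriction $\check H^*(S)\to\check H^*(S\cap Q)$ is an isomorphism. In particular, $\chi(S)$ is defined and equals $\chi(S\cap Q)$.*

*Proof* By compactness, there are points $p_1,\dots,p_k\in S$, neighborhoods $U_i$ of $p_i$ as in (2), and continuous functions $\phi_i:K\to[0,1]$ vanishing outside $U_i$, such that $\sum_i\phi_i>0$ on $S$. Let $P=\{p_1,\dots,p_k\}$, fix $Q$, and put
$$f_i(x)=x+\phi_i(x)(p_i-x),\qquad K_\tau=\tau K+(1-\tau)Q,\qquad S_\tau=S\cap K_\tau .$$
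As $\tau$ decreases from $1$ to $0$, the compact convex sets $K_\tau$ decrease from $K$ to $Q$. By (2), $[x,f_i(x)]\subset S_\tau$ for $x\in S_\tau$. Hence $f=f_k\circ\dots\circ f_1$ maps each $S_\tau$ into itself and is homotopic to the identity there.

For $x\in S$, let $x_0=x$ and $x_i=f_i(x_{i-1})$. Then
$$f(x)\in\lambda(x)x+(1-\lambda(x))Q,\qquad \lambda(x)=\prod_i\bigl(1-\phi_i(x_{i-1})\bigr).$$
If $\lambda(x)=1$, then all $x_i$ equal $x$ and all $\phi_i(x)$ vanish, which is impossible. So $\lambda\le\theta$ on $S$ for some $\theta\in(0,1)$, and $f^n(S)\subset S_{\theta^n}$. Therefore $f^n$ is a homotopy inverse of the inclusion $S_{\theta^n}\subset S$. Since $\bigcap_nS_{\theta^n}=S\cap Q$, the continuity of Čech cohomology gives the isomorphism.

Finally, $S\cap Q$ is compact, locally star-shaped and contained in a Euclidean space. It is thus locally contractible, and hence an ENR by Borsuk's theorem (Ref. [13], Sect. IV.8). □

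**Lemma 2.2** *Let $S\subset K$ be closed and locally star-shaped, and let $W$ be a component of $K\setminus S$. Then $K\setminus W$ is closed and locally star-shaped. If $p\in S$ and $U$ is a convex neighborhood satisfying (2), then $[p,x]\subset K\setminus W$ for all $x\in U\setminus W$.*

*Proof* Every point of $K\setminus S$ has a convex neighborhood contained in its component. So the components are open, and only the last assertion needs proof. Let $u$ be the first point of $S$ on the segment from $x$ to $p$. The part of the segment before $u$ is empty or lies in the component of $x$, and $[u,p]\subset S$. □

Suppose now that $K$ lies in a Hilbert space. A *radius function* for a closed locally star-shaped set $S\subset K$ is a function $r:S\to(0,\infty)$ such that $[p,x]\subset S$ whenever $p,x\in S$ and $\|x-p\|<2r(p)$. No continuity of $r$ is required. We associate with it the map
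$$R(x)=\operatorname{co}\{p\in S:\|x-p\|<r(p)\},\qquad x\in K. \tag{3}$$
It has convex values and open lower sections, and $x\in R(x)$ for $x\in S$.

**Lemma 2.3**

(i) *$R(x)\subset S$ for all $x\in K$.*

(ii) *Let $K=Q$ be a polytope. Let $D$ be open in $Q$, with $\emptyset\ne S\subset D$ and $R(x)\neq\emptyset$ on $\overline D$. If $h:\overline D\to Q$ is continuous and $h(x)\in R(x)$ on $\partial D$, then $i(h,D)=\chi(S)$.*

*Proof* (i) Let $p_1,\dots,p_n\in S$ satisfy $\|x-p_j\|<r(p_j)$, and number them so that $r(p_1)\le\dots\le r(p_n)$. Put $\Delta_j=\operatorname{co}\{p_1,\dots,p_j\}$. The set $\Delta_{j-1}$ lies in the open ball with center $x$ and radius $r(p_j)$. So its points are at distance less than $2r(p_j)$ from $p_j$. Hence $\Delta_{j-1}\subset S$ implies $\Delta_j\subset S$, and (i) follows by induction.

(ii) Let $h_0$ be a continuous selection of $R$ on $\overline D$. For $x\in\partial D$ we have $[h(x),h_0(x)]\subset R(x)\subset S$ and $x\notin S$. Thus $i(h,D)=i(h_0,D)$.

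Since $h_0$ takes its values in the ENR $S$, the commutativity of the index shows that $i(h_0,D)$ is the Lefschetz number of $h_0|_S:S\to S$. This map is homotopic to the identity, because $[x,h_0(x)]\subset R(x)\subset S$ for $x\in S$. □

The next lemma is a variant of the usual coincidence argument for acyclic maps (see Ref. [15]). We give the proof because $E$ need not be metrizable.

**Lemma 2.4** *Let $Q\subset K$ be a polytope and let $D$ be open in $Q$. Let $h:\overline D\to Q$ and $g:\Gamma_{\overline D}\to Q$ be continuous, with*
$$x\notin[h(x),g(z,x)],\qquad\forall(z,x)\in\Gamma_{\partial D}. \tag{4}$$
*If $i(h,D)\ne0$, then $g(z,x)=x$ for some $(z,x)\in\Gamma_D$.*

*Proof* By (4), $h$ has no fixed point on $\partial D$. Extend $g$ to a continuous map $E\times\overline D\to Q$, and put $g_t=(1-t)h+tg$ for $t\in[0,1]$. Let $\Sigma$ be the compact set of all $(z,x)\in E\times\overline D$ such that either $g(z,x)=x$, or $x\in\partial D$ and $g_t(z,x)=x$ for some $t$.

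Suppose the conclusion fails. Then $\Sigma\cap\Gamma=\emptyset$, so the compact set $\{z-w:(z,x)\in\Sigma,\ w\in B(z,x)\}$ does not contain $0$. A sufficiently fine Schauder projection $s:E\to E_0$, where $E_0\subset E$ is a polytope, therefore satisfies
$$z\notin s(B(z,x)),\qquad\forall(z,x)\in\Sigma. \tag{5}$$

Identify the affine hulls of $E_0$ and $Q$ with $\mathbb R^m$ and $\mathbb R^n$, and put $d=m+n$. Take retractions $\pi_1:\mathbb R^m\to E_0$ and $\pi_2:\mathbb R^n\to Q$. Choose $\rho$ larger than the norms of all points of $E_0$ and $Q$, and set
$$\Omega=\{(u,v):\|u\|<\rho,\ \|v\|<\rho,\ \pi_2v\in D\},$$
$$T=\{(u,v,w):(u,v)\in\overline\Omega,\ w\in B(\pi_1u,\pi_2v)\}.$$
The space $T$ is compact, and the projection $q:T\to\overline\Omega$ has acyclic fibers. Put $T_0=q^{-1}(\partial\Omega)$. By the Vietoris–Begle theorem (Ref. [16], Sect. 6.9) and the five lemma, $q^*:\check H^*(\overline\Omega,\partial\Omega)\to\check H^*(T,T_0)$ is an isomorphism.

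Define
$$\Phi_t(u,v,w)=\bigl(u-s(w),\ v-g_t(\pi_1u,\pi_2v)\bigr).$$
At a zero of $\Phi_t$ we have $u\in E_0$, $v\in\overline D$, $u\in s(B(u,v))$ and $v=g_t(u,v)$. By (5), this forces $t\ne1$ and $v\in D$. So $\Phi_t$ is a homotopy of maps $(T,T_0)\to(\mathbb R^d,\mathbb R^d\setminus\{0\})$. Moreover $\Phi_1$ has no zero, and hence $\Phi_0^*=\Phi_1^*=0$.

Replacing $s(w)$ by $\tau s(w)$, $0\le\tau\le1$, deforms $\Phi_0$ to $\Psi\circ q$ without zeros on $T_0$, where
$$\Psi(u,v)=(u,\ v-h(\pi_2v)).$$
Thus $\Psi^*=0$, and so $\deg(\Psi,\Omega,0)=0$. By the product formula this degree equals $i(h,D)$, a contradiction. □

## 3 Structure and Existence Results

We will use the following condition.

**Condition (cs):** The slice $\Gamma(x)$ is connected for every $x\in K$.

It holds if $B$ does not depend on $z$, since $\Gamma(x)$ is then a value of $B$. It also holds if each map $B(\cdot,x)$ has a convex graph or a unique fixed point. The set $K$ need not be metrizable in this section.

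**Lemma 3.1** *Assume (cs). Let $L\subset M$ be nonempty, compact and open in $M$, and let $S$ be its projection to $K$. Then:*

(i) *$L=\Gamma_S$, and $M\cap\Gamma_O=L$ for some open set $O\supset S$.*

(ii) *$S$ is locally star-shaped.*

(iii) *Let $O'\supset S$ be open in $K$ and let $Q'\subset K$ be a polytope. Then there are a polytope $Q$ with $Q'\subset Q\subset K$, a set $D$ open in $Q$, and a continuous map $h:Q\to Q$ such that*
$$S\cap Q\subset D,\qquad\overline D\subset O',\qquad i(h,D)=\chi(S),\qquad h(x)\in A(z,x)\ \text{ on }\Gamma_{\overline D}.$$

*Proof* (i) Fix $x$. The slice of $M$ over $x$ is $\{z\in\Gamma(x):(z,x)\in A^{-1}(x)\}$, which is open in $\Gamma(x)$. So the slice of $L$ is both open and closed in $\Gamma(x)$, and (cs) gives $L=\Gamma_S$.

The closure of $M\setminus L$ is a compact subset of $\Gamma\setminus L$. Take for $O$ the complement of its projection.

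(ii) Put
$$\widehat A(x)=\bigcap_{z\in\Gamma(x)}A(z,x).$$
This map has convex, possibly empty, values. Its lower sections are open, because $K\setminus\widehat A^{-1}(y)$ is the projection of the compact set $\Gamma\setminus A^{-1}(y)$. By (i), a point $x\in O$ belongs to $S$ if and only if $x\in\widehat A(x)$.

Let $p\in S$, and choose a convex neighborhood $U\subset O\cap\widehat A^{-1}(p)$ of $p$. Let $x\in S\cap U$. Since $S$ is closed, there is a point $u\in[x,p]$ nearest to $p$ along this segment such that $[x,u]\subset S$.

Suppose that $u\ne p$. Every $y\in[u,p]$ close enough to $u$ belongs to both $\widehat A^{-1}(u)$ and $\widehat A^{-1}(p)$. Hence $y\in[u,p]\subset\widehat A(y)$, and so $y\in S$. This contradicts the choice of $u$. Thus $[x,p]\subset S$.

(iii) Let $Q\subset K$ be a polytope containing $Q'$ and the finite set given by Lemma 2.1, and equip its affine hull with a Euclidean metric. Choose a radius function $r$ for $S\cap Q$ so small that
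$$\{x\in Q:\|x-p\|<r(p)\}\subset\widehat A^{-1}(p),\qquad\forall p\in S\cap Q.$$
The associated map (3) then satisfies $R\subset\widehat A$ on $Q$.

Choose an open neighborhood $D$ of $S\cap Q$ in $Q$ such that $\overline D\subset O'$ and $R\ne\emptyset$ on $\overline D$. Take a continuous selection of $R$ on $\overline D$ and extend it to $h:Q\to Q$. By Lemmas 2.3 and 2.1, $i(h,D)=\chi(S\cap Q)=\chi(S)$. □

**Theorem 3.1** *Assume (cs), and let $M$ be closed. Let $S$ be the projection of $M$ to $K$. Then $M=\Gamma_S$, the set $S$ is nonempty and locally star-shaped, $\chi(S)=1$, and (1) holds.*

*Proof* Let $g$ be a continuous selection of $A$ with values in a polytope $Q'\subset K$. Lemma 2.4, applied with $D=Q=Q'$ and a constant map $h$, shows that $M\ne\emptyset$.

Apply Lemma 3.1 with $L=M$ and $O'=K$. It gives $M=\Gamma_S$, the local star-shapedness of $S$, and a triple $Q,D,h$. For $(z,x)\in\Gamma_{\partial D}$ we have $x\notin S$, and therefore
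$$[h(x),g(z,x)]\subset A(z,x),\qquad x\notin A(z,x). \tag{6}$$
Put $D'=Q\setminus\overline D$. Since $\partial D'\subset\partial D$, condition (4) holds for $D'$. By additivity, $i(h,D')=1-\chi(S)$. If this number were nonzero, Lemma 2.4 would give a point of $M$ in $\Gamma_{D'}$, although $D'\cap S=\emptyset$. Hence $\chi(S)=1$.

Now let $W$ be a component of $K\setminus S$. Define
$$A'(z,x)=\begin{cases}A(z,x),&\text{if }x\in S\cup W,\\ K,&\text{otherwise.}\end{cases}$$
The set $K\setminus(S\cup W)$ is open, so $A'$ has open lower sections. The feasible set of the pair $(A',B)$ is the closed set $\Gamma_{K\setminus W}$. Applying the first part of the proof to this pair gives $\chi(K\setminus W)=1$. □

*Remark 3.1* If $B\equiv E$ and $M$ is closed, then $M=E\times S$. Thus feasibility cannot depend on $z$ at all, even when $A$ does.

For a set $L\subset M$, consider the following condition on the data $F$, $C$ and $\alpha$.

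**Condition (N):** There is a map $N:E\times K\to2^K$ with open lower sections such that, for all $(z,x)\in L$, we have $x\notin\operatorname{co}N(z,x)$ and
$$\alpha(F(z,x,\eta),C(z,x,\eta)),\qquad\forall\eta\in A(z,x)\setminus N(z,x).$$

Under the assumptions of Theorem 4.1 of Ref. [1], this condition holds for $L=M$, with $N$ equal to the map denoted there by $N'_{\bar\beta}$.

**Theorem 3.2** *Assume (cs). Let $L\subset M$ be nonempty, compact and open in $M$, and let $S$ be its projection to $K$. If (N) holds for $L$ and $\chi(S)\ne0$, then $L$ contains a solution of Problem $(\mathrm P_\alpha)$.*

*Proof* Suppose that $L$ contains no solution. By (N), the map $\Phi=A\cap\operatorname{co}N$ has nonempty values on $L=\Gamma_S$. It also has convex values and open lower sections. The set $\{(z,x)\in\Gamma:\Phi(z,x)=\emptyset\}$ is therefore compact, and its projection misses $S$.

Let $O$ be as in Lemma 3.1(i). Choose an open set $O'\supset S$ such that $\operatorname{cl}O'\subset O$ and $\Phi$ has nonempty values on $\Gamma_{\operatorname{cl}O'}$. On this compact set, $\Phi$ has a continuous selection $g$ with values in a polytope $Q'\subset K$.

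Take $Q,D,h$ from Lemma 3.1(iii). Since $\partial D\subset O\setminus S$, relation (6) holds on $\Gamma_{\partial D}$. Also $i(h,D)=\chi(S)\neq0$. Lemma 2.4 yields $(z,x)\in\Gamma_D$ with
$$x=g(z,x)\in A(z,x)\cap\operatorname{co}N(z,x).$$
This point lies in $M\cap\Gamma_O=L$, contrary to (N). □

**Corollary 3.1** *Assume (cs), let $M$ be closed, and let (N) hold for $M$. Then the projection $S$ of $M$ has finitely many components $S_1,\dots,S_k$, and $\sum_j\chi(S_j)=1$. Each set $\Gamma_{S_j}$ with $\chi(S_j)\ne0$ contains a solution of Problem $(\mathrm P_\alpha)$.*

*Proof* By Theorem 3.1, $S$ is compact and locally connected, and $\chi(S)=1$. Each $\Gamma_{S_j}$ is compact and open in $M$, so Theorem 3.2 applies. □

At least one $\chi(S_j)$ is nonzero. Hence, under (cs), Corollary 3.1 contains Theorem 4.1 of Ref. [1].

**Corollary 3.2** *Let the assumptions of Theorem 3.1 hold with $K\subset\mathbb R^n$. Suppose that every point of $\mathbb R^n$ close enough to $S$ has a unique nearest point in $S$. Then $S$ is convex.*

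*Proof* Put $d=\operatorname{dist}(\cdot,S)$. For some $\rho>0$, the nearest point map $\pi$ is single-valued, and hence continuous, on $\{d<\rho\}$. Let $a,b\in S$ with $\|a-b\|<\rho$, and suppose that $d$ has a positive maximum on $[a,b]$. Let $x$ be the maximizer closest to $b$, and put $p=\pi x$ and $\nu=(x-p)/d(x)$.

If $q\in S$ is near $p$, then $[p,q]\subset S$, and so $\langle\nu,q-p\rangle\le0$. For $y$ near $x$ it follows that
$$d(y)\ge\langle\nu,y-\pi y\rangle\ge\langle\nu,y-p\rangle=d(x)+\langle\nu,y-x\rangle .$$
Since $x$ is a maximizer in the open segment, $\langle\nu,b-a\rangle=0$. Then all points of $[x,b]$ near $x$ are maximizers, a contradiction.

So $[a,b]\subset S$, and $S$ is locally convex. By the Tietze–Nakajima theorem, a closed, connected, locally convex subset of $\mathbb R^n$ is convex (Ref. [17]). Thus $\chi(S)$ is the number of components of $S$, and this number is one. □

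The next consequence supplements Browder's fixed point theorem (Ref. [11]). It needs no closedness assumption.

**Corollary 3.3** *A Fan–Browder map $A:K\to2^K$ has either exactly one fixed point or a nondegenerate segment of fixed points.*

*Proof* Suppose that the fixed point set $S$ contains no nondegenerate segment. Let $p\in S$ and $y\in A(p)$. Every $x\in[p,y]$ near $p$ satisfies $p,y\in A(x)$, and so belongs to $S$. Hence $A(p)=\{p\}$.

It follows that $A^{-1}(y)\cap S\subset\{y\}$ for every $y\in K$. Finitely many of the open sets $A^{-1}(y)$ cover $K$, so $S$ is finite. By Theorem 3.1, with $E$ a singleton, it has exactly one element. □

*Example 3.1* Theorem 3.2 applies to nonclosed feasible sets. Let $E$ be a singleton, let $K\subset\mathbb R^n$, and let $S\ne K$ be any nonempty closed locally star-shaped subset of $K$. Take $\delta>0$ so small that $V=\{x\in K:\operatorname{dist}(x,S)\le\delta\}$ differs from $K$ and the map (3) has nonempty values on $V$. Put $A=R$ on $V$ and $A\equiv K$ outside $V$.

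Then $A$ is a Fan–Browder map. Its fixed point set $S\cup(K\setminus V)$ is not closed, and $S$ is compact and open in it. If, for instance, $S$ is the boundary of a tetrahedron, then $\chi(S)=2$, and every problem satisfying (N) has a solution in $S$.

*Example 3.2* The assumption $\chi(S)\ne0$ cannot be dropped from Theorem 3.2. Let $E$ be a singleton and $K=[-3,3]^2$. For $1/2\le\|x\|_\infty\le1$, put
$$A(x)=\{y\in K:\ y_i\operatorname{sgn}x_i\ge1\text{ whenever }|x_i|=\|x\|_\infty\},$$
and put $A(x)=K$ otherwise. This is a Fan–Browder map. Its fixed point set is the union of $\{\|x\|_\infty<1/2\}$ and the annulus $S=\{1\le\|x\|_\infty\le3\}$.

Let $v(x)$ be the vector $x$ rotated through the angle $\pi\min\{1,\max\{0,\|x\|_\infty-1\}\}$. Consider the problem of finding $x\in A(x)$ with $\langle v(x),\eta-x\rangle\le0$ for all $\eta\in A(x)$. It satisfies (N) with $N(x)=\{\eta\in K:\langle v(x),\eta-x\rangle>0\}$. It has no solution in $S$, because there $v(x)\neq0$ and $x+tv(x)\in A(x)$ for small $t>0$.

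*Example 3.3* Condition (cs) cannot be dropped from Theorem 3.1. Let $S\subset K$ be any nonempty closed set, let $p\in S$, and let $E=[0,1]$. Put
$$B(z,x)=\begin{cases}E,&\text{if }z=1,\ x\in S,\\ \{0\},&\text{otherwise,}\end{cases}\qquad A(z,x)=\begin{cases}\{p\},&\text{if }z=0,\\ K,&\text{if }z>0.\end{cases}$$
The standing assumptions hold. The set $M=\{(0,p)\}\cup(\{1\}\times S)$ is closed, and its projection is $S$.

## 4 Realization Result

We now show that, for metrizable $K$, Theorem 3.1 lists all the restrictions on $S$. By Lemmas 2.1 and 2.2, condition (1) is meaningful for every nonempty closed locally star-shaped set.

**Theorem 4.1** *Let $K$ be metrizable and let $S\subset K$ be closed. The following statements are equivalent.*

(i) *$S$ is the projection of a closed feasible set $M$, for some $E$, $A$ and $B$ satisfying the standing assumptions and (cs).*

(ii) *$S$ is nonempty and locally star-shaped, and $\chi(K\setminus W)=1$ for every component $W$ of $K\setminus S$.*

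(iii) *$S$ is the fixed point set of a Fan–Browder map $K\to2^K$.*

*Proof* Theorem 3.1 shows that (i) implies (ii). Taking $E$ to be a singleton shows that (iii) implies (i).

Assume (ii). Countably many continuous linear functionals separate the points of $K$, so $K$ is affinely homeomorphic to a subset of $\ell^2$. We may thus suppose that $K\subset\ell^2$. Put $d=\operatorname{dist}(\cdot,S)$, fix a radius function $r$ for $S$, and let $R$ be the map (3).

*Step 1: A finite-dimensional map.* Choose $p_1,\dots,p_k\in S$ and $\delta>0$ such that the open balls with centers $p_i$ and radii $r(p_i)$ cover $V=\{x\in K:d(x)\le\delta\}$. Add the open set $K\setminus V$ to this cover, and assign to it the point $p_1$. A partition of unity gives a continuous map $h:K\to Q_0=\operatorname{co}\{p_1,\dots,p_k\}$ with
$$h(x)\in\operatorname{co}\{p_i:\|x-p_i\|<r(p_i)\}\subset R(x)\subset S,\qquad\forall x\in V. \tag{7}$$
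So $h$ has no fixed point in $V\setminus S$. Its fixed points outside $S$ therefore form a compact set $\Lambda\subset Q_0\setminus V$. If $\Lambda=\emptyset$, put $g=h$ and $\delta'=\delta$, and go to Step 4.

Otherwise, $\Lambda$ meets finitely many components $W_1,\dots,W_m$ of $K\setminus S$. The compact set $\Lambda\cap W_j$ meets finitely many components of $W_j\cap Q_0$. These can be joined by polygonal lines in $W_j$, since $W_j$ is connected and open in the convex set $K$.

Let $Q\subset K$ be a polytope containing $Q_0$, all these lines, and the finite sets given by Lemma 2.1 for $K\setminus W_1,\dots,K\setminus W_m$. Then $\dim Q\ge1$, the set $\Lambda\cap W_j$ lies in a single component $G_j$ of $W_j\cap Q$, and
$$\chi(Q\setminus W_j)=\chi(K\setminus W_j)=1 .$$

*Step 2: The index of $h$ on $G_j$ is zero.* Fix $j$ and put $T=Q\setminus W_j$. By Lemma 2.2, the function equal to $r$ on $S\cap Q$ and to $d/2$ on $T\setminus S$ is a radius function for $T$. Let $R_T$ be the associated map on $Q$. By (7), $h(x)\in R_T(x)$ for $x\in V\cap Q$.

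The set $D=T\cup\{x\in Q:d(x)<\delta\}$ is open in $Q$, and $\overline D\subset T\cup V$ and $\partial D\subset V$. Lemma 2.3(ii) gives $i(h,D)=\chi(T)=1$.

The fixed points of $h$ in $Q\setminus D$ are exactly those of $\Lambda\cap W_j$, and these are exactly its fixed points in $G_j$. By additivity,
$$i(h,G_j)=i(h,Q)-i(h,D)=0 .$$

*Step 3: Removal of the fixed points outside $S$.* Choose $c$ in the relative interior $\operatorname{ri}Q$, and put
$$h_t(x)=h(x)+t\max\{d(x)-\delta,0\}\,(c-h(x)).$$
For small $t\geq0$, this map sends $K$ into $Q$ and agrees with $h$ on $V$.

The map $h$ has no fixed point in the compact set $\{x\in Q:d(x)\ge\delta\}\setminus\bigcup_jG_j$. Hence there is $\varepsilon>0$ such that, for $0\le t\le\varepsilon$, all fixed points of $h_t$ outside $S$ lie in the compact sets $\{x\in G_j:d(x)\ge\delta\}$. By homotopy invariance, $i(h_\varepsilon,G_j)=0$. Moreover, the fixed points of $h_\varepsilon$ outside $S$ satisfy $d>\delta$, so they belong to $\operatorname{ri}Q$.

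The set $G_j^\circ=G_j\cap\operatorname{ri}Q$ is open in the affine hull of $Q$. It is connected, because a polygonal line in $G_j$ can be pushed into $G_j^\circ$ by a slight contraction toward $c$. Apply Theorem 2.1 to the field $h_\varepsilon(x)-x$ on each $G_j^\circ$. We obtain a continuous field $w$ on $Q$, parallel to $Q$ and with compact support in $\bigcup_jG_j^\circ$, such that
$$h_\varepsilon(x)+w(x)\ne x,\qquad\forall x\in\textstyle\bigcup_jG_j^\circ. \tag{8}$$

Choose $\delta'\in(0,\delta]$ with $d\ge2\delta'$ on the support of $w$. Let $\kappa:K\to[0,1]$ be continuous, equal to $0$ where $d\le\delta'$ and to $1$ where $d\ge2\delta'$. Let $\pi$ be the metric projection of $\ell^2$ onto $Q$, and put
$$g(x)=\pi\bigl(h_\varepsilon(x)+\kappa(x)\,w(\pi x)\bigr),\qquad x\in K.$$
Then $g=h$ where $d\le\delta'$.

Let $x$ be a fixed point of $g$. Then $x\in Q$ and $x=\pi(h_\varepsilon(x)+w(x))$. A point of $\operatorname{ri}Q$ is not the projection of any other point of the affine hull of $Q$, so (8) excludes $x\in\bigcup_jG_j^\circ$. Hence $w(x)=0$ and $h_\varepsilon(x)=x$, which forces $x\in S$.

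*Step 4: Construction of $A$.* We now have a continuous map $g:K\to K$ without fixed points outside $S$, such that $g(x)\in R(x)$ whenever $d(x)\le\delta'$. Put $K'=\{x\in K:d(x)\ge\delta'\}$, and choose $\gamma>0$ with $\|g(x)-x\|\ge\gamma$ on $K'$.

Every $u\in K'$ has an open neighborhood $O_u$ in $K$ such that
$$\|g(x)-g(u)\|<\gamma\ \ \text{for }x\in O_u,\qquad g(u)\in R(x)\ \ \text{for }x\in O_u\setminus K'. \tag{9}$$
Indeed, the first property follows from continuity. For the second, take $O_u\subset K'$ if $d(u)>\delta'$, and take $O_u\subset R^{-1}(g(u))$ if $d(u)=\delta'$. Define
$$A(x)=\begin{cases}R(x),&\text{if }x\in K\setminus K',\\ \operatorname{co}\{g(u):u\in K',\ x\in O_u\},&\text{if }x\in K'.\end{cases}$$
The values of $A$ are nonempty and convex.

To check the lower sections, let $y\in A(x)$. If $x\notin K'$, then $y\in A(x')$ for all $x'$ in the open set $R^{-1}(y)\setminus K'$. If $x\in K'$, then $y\in\operatorname{co}\{g(u_1),\dots,g(u_l)\}$ with $x\in\bigcap_iO_{u_i}$. By the second part of (9), $y\in A(x')$ for every $x'$ in this intersection. So $A$ is a Fan–Browder map.

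For $x\in K'$, the set $A(x)$ lies in the open ball with center $g(x)$ and radius $\gamma$, and hence $x\notin A(x)$. For $x\notin K'$, Lemma 2.3(i) shows that $x\in A(x)$ if and only if $x\in S$. This proves (iii). □

In the interior of a Euclidean domain, the criterion does not involve $K$.

**Corollary 4.1** *Let $K\subset\mathbb R^n$, $n\ge2$, and let $S\subset\operatorname{int}K$ be nonempty and closed. Then $S$ is the fixed point set of a Fan–Browder map on $K$ if and only if $S$ is locally star-shaped, $\chi(S)=1$, and $\chi(W)=0$ for every bounded component $W$ of $\mathbb R^n\setminus S$.*

*Proof* Let $S$ be locally star-shaped. The space $\check H^*(K,S)$ is finite-dimensional. It is the direct sum, over the components $W$ of $K\setminus S$, of the compactly supported cohomologies $H_c^*(W)=\check H^*(K,K\setminus W)$. Hence
$$1-\chi(S)=\sum_W\bigl(1-\chi(K\setminus W)\bigr). \tag{10}$$
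One component contains the connected set $\partial K$. The others are the bounded components of $\mathbb R^n\setminus S$, and for them Poincaré duality gives $1-\chi(K\setminus W)=(-1)^n\chi(W)$. By (10), the stated conditions are equivalent to (1). Apply Theorem 4.1. □

*Example 4.1* Let $S$ consist of the boundary of a triangle and one further point, in the interior of a square $K$. Then $\chi(S)=1$. If the point is inside the triangle, the bounded complementary component is a punctured disc, and $S$ is the fixed point set of a Fan–Browder map. If the point is outside, that component is a disc, and no such map exists. So the criterion depends on the position of $S$ as well as on its topology.

**Corollary 4.2** *A nonempty compact polyhedron is homeomorphic to the fixed point set of a Fan–Browder map on some compact convex set if and only if its Euler characteristic is one.*

*Proof* A fixed point set homeomorphic to a compact polyhedron is closed, so necessity follows from Theorem 3.1. Conversely, embed the polyhedron piecewise linearly in the interior of a cube, with codimension at least two. Its image is locally star-shaped and has connected complement, so Theorem 4.1 applies. □

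*Remark 4.1* Metrizability is used only in proving that (ii) implies (iii) in Theorem 4.1. We do not know whether this implication holds for every compact convex set $K$.
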